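# A HAHN–BANACH PROOF OF THE NORM ESTIMATES FOR CLARKE MULTIPLIERS AT WEAK MINIMA OF SET-VALUED MAPS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Durea's theorem on normalized Lagrange multipliers for local weak minima of set-valued maps, stated with the Clarke subdifferential of the distance to the graph. The proof consists of one observation about a ball and one Hahn–Banach extension. It needs no scalarization, exact penalization or subdifferential calculus, and it works in normed spaces for every proper convex ordering cone with nonempty interior. Under Durea's metric regularity assumptions, the same argument gives his Clarke multiplier rules for constrained problems.

**Key words:** *Clarke subdifferential, distance function, set-valued maps, weak minimum, Hahn–Banach theorem*

**Mathematics Subject Classification:** *46A22, 49J52, 54C60, 90C29*

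## 1 Introduction

This note shows that a quantitative multiplier rule of set-valued optimization follows almost directly from the definitions. Let $F:X\rightrightarrows Y$, let $Y$ be ordered by a convex cone $K\neq Y$ with nonempty interior, and let $(\overline x,\overline y)$ be a local weak minimum point of $F$ (the notation is explained below). Working in Banach spaces, with a closed graph and a closed pointed cone, Durea [5, Theorem 3.1] proved that for each $e\in\operatorname{int}K$ some $y^*\in K^*$ satisfies

$$(0,-y^*)\in\partial^C d_{\operatorname{Gr}F}(\overline x,\overline y),\qquad y^*(e)=d(e,\operatorname{bd}K).$$

We take this as the main theorem of [5]. It makes quantitative the earlier rules of El Abdouni and Thibault [6, Theorem 3.5] and of Amahroq and Taa [1, Theorem 3.1], which we know through the account in [5]. Since $\partial^C d_{\operatorname{Gr}F}(\overline x,\overline y)$ is bounded, the normalization cannot be obtained by rescaling an arbitrary nonzero multiplier.

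The proof in [5] introduces the Gerth–Weidner functional [7], establishes its main properties, and computes its subdifferential and its Lipschitz constant. It then applies Clarke's exact penalization, the Fermat rule and the sum rule. Later work uses the same functional [2], or scalarizes with the oriented distance instead [8, 10].

We use none of these tools. Minimality keeps the graph out of an open cone, and a ball inside that cone bounds the directional derivative of $d_{\operatorname{Gr}F}$ from below. The Hahn–Banach theorem turns this bound into the multiplier.

The general scheme, a primal condition followed by separation, is classical. For set-valued maps it appears in Corley [4], with tangent cones; see also [2, Section 3.1]. Lemma 2.1 below is classical too: up to scaling it is a case of the Mazur–Orlicz theorem [9], and its proof by an auxiliary sublinear functional is in the manner of Pták [11]. Our contribution is to keep track of the radius of the ball, which is exactly the constant required. This recovers all the Clarke multiplier rules of [5]. We do not reprove its results on Fréchet and limiting constructions.

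## 2 Main Tools

All spaces are real normed spaces, products carry the sum norm, and $B(x,r)$ is an open ball. Convex cones contain $0$. We fix a convex cone $K\subset Y$ with $K\ne Y$ and $\operatorname{int}K\neq\emptyset$, and a convex cone $Q\subset Z$. Their positive dual cones are $K^*$ and $Q^*$. No space is assumed complete, no set closed, and no cone pointed.

For $e\in\operatorname{int}K$ put $r_e:=d(e,\operatorname{bd}K)>0$ and $L_e:=r_e^{-1}$. The ball $B(e,r_e)$ is connected, contains $e$ and misses $\operatorname{bd}K$, so it lies in $\operatorname{int}K$. As $\operatorname{int}K+K\subset\operatorname{int}K$,

$$B(e+c,r_e)\subset\operatorname{int}K\qquad(c\in K).\tag{1}$$

In particular, each $y^*\in K^*$ is nonnegative on $B(e,r_e)$, whence

$$r_e\|y^*\|\le y^*(e)\le\|e\|\,\|y^*\|.\tag{2}$$

Let $A$ be a subset of a normed space $E$, let $d_A$ be the distance to $A$, and let $a\in A$. The Clarke derivative and subdifferential of $d_A$ at $a$ are

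$$d_A^\circ(a;w):=\limsup_{a'\to a,\ t\downarrow0}\frac{d_A(a'+tw)-d_A(a')}{t},\qquad 
\partial^Cd_A(a):=\{\ell\in E^*\mid \ell\le d_A^\circ(a;\cdot)\}.$$

The function $d_A^\circ(a;\cdot)$ is sublinear [3, Proposition 2.1.1]. Indeed, homogeneity is clear, and subadditivity follows by splitting the increment along $w+w'$ at the point $a'+tw$. Taking $a'=a$ and using that $d_A$ is $1$-Lipschitz, we get

$$0\le\limsup_{t\downarrow0}\frac{d_A(a+tw)}{t}\le d_A^\circ(a;w)\le\|w\|.\tag{3}$$

Thus every linear functional majorized by $d_A^\circ(a;\cdot)$ is continuous and belongs to $\partial^Cd_A(a)$.

Our only tool is the Hahn–Banach theorem: a linear functional on a subspace, majorized there by a sublinear function $q:E\to\mathbb R$, has a linear extension to $E$ majorized by $q$. We use it in the following form.

**Lemma 2.1** *Let $p:E\to[0,\infty)$ be sublinear, $C\subset E$ a convex cone, $w\in E$ and $\rho>0$. If $p\ge\rho$ on $w+C$, then there is a linear functional $\ell\le p$ with $\ell\ge0$ on $C$ and $\ell(w)=\rho$.*

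*Proof.* Put $q(v):=\inf_{c\in C}p(v+c)$. Then $0\le q\le p$, and $q$ is sublinear because $p$ is sublinear and $C$ is a convex cone. Since $q(w)\ge\rho$ and $q\ge0$, the functional $tw\mapsto t\rho$ is majorized by $q$ on $\mathbb Rw$. Extend it to a linear $\ell\le q$. For $c\in C$ we have $\ell(-c)\le q(-c)\le p(0)=0$. □

## 3 Multipliers and Their Norms

Given $F:X\rightrightarrows Y$, $G:X\rightrightarrows Z$ and $S\subset X$, we study the three problems of [5]. In each, $F$ is minimized over a feasible set $\Omega$:

$$(P_1)\ \ \Omega=X,\qquad (P_2)\ \ \Omega=S,\qquad (P_3)\ \ \Omega=G^{-1}(-Q)=\{x\mid 0\in G(x)+Q\}.$$

**Definition 3.1** *A pair $(\overline x,\overline y)\in\operatorname{Gr}F$ with $\overline x\in\Omega$ is a local weak minimum point if $\overline x$ and $\overline y$ have neighborhoods $U$ and $V$ such that $F(U\cap\Omega)\cap V$ does not meet $\overline y-\operatorname{int}K$.*

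**Theorem 3.1** *Let $(\overline x,\overline y)$ be a local weak minimum point for $(P_1)$ and let $e\in\operatorname{int}K$. Then some $y^*\in K^*$ satisfies $y^*(e)=L_e^{-1}$ and*

$$(0,-y^*)\in\partial^Cd_{\operatorname{Gr}F}(\overline x,\overline y).$$

*Moreover, $(L_e\|e\|)^{-1}\le\|y^*\|\le1$.*

*Proof.* Fix $u\in X$ and $c\in K$. For small $t>0$, the open ball with center $(\overline x+tu,\overline y-t(e+c))$ and radius $tr_e$ lies in $U\times V$. By (1), it also lies in $X\times(\overline y-\operatorname{int}K)$. By minimality it therefore misses $\operatorname{Gr}F$, that is,

$$d_{\operatorname{Gr}F}\big(\overline x+tu,\ \overline y-t(e+c)\big)\ge tr_e.\tag{4}$$

By (3), the function $p:=d^\circ_{\operatorname{Gr}F}((\overline x,\overline y);\cdot)$ is thus at least $r_e$ on $(0,-e)+X\times(-K)$.

Lemma 2.1 gives $\ell\in\partial^Cd_{\operatorname{Gr}F}(\overline x,\overline y)$ with $\ell\ge0$ on $X\times(-K)$ and $\ell(0,-e)=r_e$. Being nonnegative on the subspace $X\times\{0\}$, $\ell$ vanishes there. Hence $\ell=(0,-y^*)$ with $y^*\in K^*$ and $y^*(e)=r_e$. The norm bounds follow from (2). □

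This completes the proof of [5, Theorem 3.1]. The rest of the section treats the other Clarke rules of that paper.

Write $x^*\in D^*_{\partial^C}F(\overline x,\overline y)(y^*)$ when $(x^*,-y^*)\in\mathbb R_+\partial^Cd_{\operatorname{Gr}F}(\overline x,\overline y)$. Dividing $y^*$ by its norm gives $0\in D^*_{\partial^C}F(\overline x,\overline y)(y^*)$ with $\|y^*\|=1$, which is [5, Corollary 3.1].

For $(P_2)$, replace $F$ by the map equal to $F$ on $S$ and empty elsewhere. Then (4) and the conclusion of Theorem 3.1 hold with $(S\times Y)\cap\operatorname{Gr}F$ in place of $\operatorname{Gr}F$, which is [5, Corollary 3.2].

To separate the constraint from the objective, assume as in [5] that, for some $k>0$ and all $(x,y)$ near $(\overline x,\overline y)$,

$$d_{(S\times Y)\cap\operatorname{Gr}F}(x,y)\le k\big(d_S(x)+d_{\operatorname{Gr}F}(x,y)\big).\tag{5}$$

At a local weak minimum point for $(P_2)$, combine (5) with (4) for the restricted map. For fixed $u\in X$, $c\in K$ and all small $t>0$, we obtain

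$$d_{\operatorname{Gr}F}\big(\overline x+tu,\overline y-t(e+c)\big)+d_S(\overline x+tu)\ge \frac{t}{L_ek}.\tag{6}$$

From now on we omit the base points $(\overline x,\overline y)$, $\overline x$ and $(\overline x,\overline z)$ from Clarke derivatives. The next result is [5, Theorem 3.4].

**Theorem 3.2** *Let $(\overline x,\overline y)$ be a local weak minimum point for $(P_2)$ at which (5) holds, and let $e\in\operatorname{int}K$. Then there are $x^*\in\partial^Cd_S(\overline x)$ and $y^*\in K^*$ with $y^*(e)=(L_ek)^{-1}$ and*

$$(-x^*,-y^*)\in\partial^Cd_{\operatorname{Gr}F}(\overline x,\overline y).$$

*Moreover, $(L_ek\|e\|)^{-1}\le\|y^*\|\le k^{-1}$.*

*Proof.* On $X\times Y\times X$ take

$$p(u,v,u'):=d^\circ_{\operatorname{Gr}F}(u,v)+d_S^\circ(u'),\qquad C:=\{(u,-c,u)\mid u\in X,\ c\in K\}.$$

By (6) and (3), Lemma 2.1 applies with $w=(0,-e,0)$ and $\rho=(L_ek)^{-1}$. Nonnegativity on $C$ forces $\ell=(-x^*,-y^*,x^*)$ with $y^*\in K^*$, and $\ell(w)=\rho$ gives the value of $y^*(e)$. The two inclusions follow from $\ell\le p$ on setting $u'=0$ and $(u,v)=0$ in turn. The norm bounds follow from (2). □

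For $(P_3)$, let $\overline z\in G(\overline x)\cap(-Q)$ and $S:=G^{-1}(-Q)$. The regularity assumption on $G$ in [1, 5] is that, for some $m>0$,

$$d_S(x)\le m\,d(z,-Q)\quad\text{for all }(x,z)\in\operatorname{Gr}G\text{ near }(\overline x,\overline z).\tag{7}$$

**Theorem 3.3** *Let $(\overline x,\overline y)$ be a local weak minimum point for $(P_3)$, let $\overline z\in G(\overline x)\cap(-Q)$, and assume (5) and (7) with $S=G^{-1}(-Q)$. Let $e\in\operatorname{int}K$ and $M:=\max\{1,m\}$. Then there are $x^*\in X^*$, $y^*\in K^*$ and $z^*\in Q^*$ with $y^*(e)=1$, $z^*(\overline z)=0$ and*

$$(-x^*,-y^*)\in L_ek\,\partial^Cd_{\operatorname{Gr}F}(\overline x,\overline y),\qquad (x^*,-z^*)\in L_ekM\,\partial^Cd_{\operatorname{Gr}G}(\overline x,\overline z).$$

*Consequently, $0\in D^*_{\partial^C}F(\overline x,\overline y)(y^*)+D^*_{\partial^C}G(\overline x,\overline z)(z^*)$ and $\|e\|^{-1}\le\|y^*\|\le L_e$.*

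*Proof.* Let $T:=\mathbb R\overline z-Q$, and fix $u\in X$ and $s=\lambda\overline z-q\in T$, where $q\in Q$. Put $x_t:=\overline x+tu$ and $z_t:=\overline z+ts$. For small $t>0$ we have $z_t=(1+t\lambda)\overline z-tq\in-Q$. So every $(x,z)$ to which (7) applies satisfies

$$d_S(x_t)\le\|x_t-x\|+m\,d(z,-Q)\le M\big(\|x_t-x\|+\|z_t-z\|\big).$$

Since $(x_t,z_t)\to(\overline x,\overline z)\in\operatorname{Gr}G$, these points suffice to compute $d_{\operatorname{Gr}G}(x_t,z_t)$ when $t$ is small. Hence $d_S(x_t)\le M\,d_{\operatorname{Gr}G}(x_t,z_t)$.

Insert this in (6) and use (3). Lemma 2.1 then applies on $X\times Y\times X\times Z$ with $w=(0,-e,0,0)$, $\rho=1$ and

$$p(u,v,u',s):=L_ek\big(d^\circ_{\operatorname{Gr}F}(u,v)+M\,d^\circ_{\operatorname{Gr}G}(u',s)\big),$$

$$C:=\{(u,-c,u,s)\mid u\in X,\ c\in K,\ s\in T\}.$$

Nonnegativity on $C$ forces $\ell=(-x^*,-y^*,x^*,-z^*)$ with $y^*\in K^*$ and $z^*\le0$ on $T$. The latter means that $z^*\in Q^*$ and $z^*(\overline z)=0$. Also $y^*(e)=\ell(w)=1$. The two inclusions follow from $\ell\le p$ on setting $(u',s)=0$ and $(u,v)=0$ in turn, and (2) gives the norm bounds. □

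To compare with [5, Theorem 3.6], put $h(x,y,z):=d_{\operatorname{Gr}G}(x,z)$. Its Clarke derivative at $(\overline x,\overline y,\overline z)$ in the direction $(u,v,s)$ is $d^\circ_{\operatorname{Gr}G}(u,s)$. Adding $(-x^*,-y^*,0)$ and $(x^*,0,-z^*)$ therefore gives

$$(0,-y^*,-z^*)\in L_ek\,\partial^Cd_{\operatorname{Gr}F}(\overline x,\overline y)\times\{0\}+L_ekM\,\partial^Ch(\overline x,\overline y,\overline z).$$

The set $\partial^Ch(\overline x,\overline y,\overline z)$ is convex and contains $0$. So this implies the inclusion in [5], which has the larger coefficient $1+L_ek+L_ekm$ in place of $L_ekM$.

We close with a comment on the Fréchet rules of [5]. They rest on fuzzy calculus in Asplund spaces, which our argument does not replace. Their normalization is, however, of a different nature, because Fréchet normals form a cone. Once an approximate rule holds with some $y^*\in K^*$ of norm one and error $\delta$, multiplication by $a/y^*(e)$ gives the normalization $y^*(e)=a>0$ of [5, Theorem 3.2]. By (2), the new error is at most $aL_e\delta$.
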